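\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\CD}{{}^{C}\!D_t^\alpha}
\newcommand{\I}{\mathrm{I}}
\newcommand{\II}{\mathrm{II}}
\newcommand{\tr}{\mathfrak t}
\newcommand{\jj}{\boldsymbol j}
\newcommand{\Err}{\mathcal E}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\Aut}{\operatorname{Aut}}
\newcommand{\RE}{\operatorname{Re}}

\begin{document}
\title{Contrast Replaces Resolution: Zero-Shot Super-Resolution of Analytic
Table Networks from a Polylogarithmic Grid, with an Application to Space--Time Fractional PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
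A neural operator trained on a coarse grid with $N_0$ intervals per axis has an
error floor on finer grids. For rough inputs, existing bounds on this floor
decay only algebraically in $N_0$. We show that it can be reduced to
$\exp(-c\sqrt{N_0})$ by training on diffusivities of very high contrast. The
result concerns \emph{table networks}, which alternate holomorphic functions of
the diffusion operator with analytic pointwise maps and satisfy a norm bound.
Suppose that two such networks agree to within $\exp(-N_0^3)$, with probability
at least one half, under an explicit law of inputs on the ordinary five-point
grid. We prove that they then agree to within $\exp(-c\sqrt{N_0})$ on every mesh
satisfying uniform resolvent bounds, for all inputs in a fixed maximum-norm
ball. No smoothness of the inputs is needed. Consequently the small-data
solution operator of the space--time fractional Burgers equation can be learned
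to worst-case accuracy $\varepsilon$ at all resolutions with
$N_0=O(\log^2(1/\varepsilon))$ and polylogarithmically many samples, parameters
and digits. For a fixed time order $\alpha<1$, one network trained at $s=1$
serves all space orders $s\in[s_0,1]$, where $s_0>1/2$, and all diffusivities
above a fixed positive constant. Extrapolation in the amplitude extends this to
real data of any fixed size on sufficiently fine grids. Two lower bounds show
that, for this class of operators, large training diffusivities are necessary
and the grid size cannot be less than a power of $\log(1/\varepsilon)$. The
results are asymptotic, and they do not address the optimization of the network.
\end{abstract}

\section{Introduction}\label{sec:intro}

Transport with heavy-tailed waiting times and jumps is modeled by a Caputo
derivative in time and a fractional Laplacian in
space~\cite{metzler,podlubny}. A basic nonlinear example is the space--time
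fractional Burgers equation
\begin{equation}\label{eq:pde}
\CD u=-\nu(\boldsymbol x)(-\Delta)^su-\beta(\boldsymbol x)\,u\,\partial_{x_1}u+f(u),
\qquad \boldsymbol x\in(0,1)^d,\quad 0<t\le T,
\end{equation}
with homogeneous Dirichlet conditions. Burgers' equation proper has $f=0$. A
quadratic or cubic $f$ adds the Fisher--KPP and Allen--Cahn reactions.

Fine-grid solutions of \eqref{eq:pde} are costly, so one would like to train a
surrogate on a coarse grid and evaluate it on any finer one. Neural
operators~\cite{li,kovachki} permit such \emph{zero-shot super-resolution}, but
they are often inaccurate in this mode~\cite{sakarvadia}. Memory makes the
problem harder. For $\alpha<1$ the Mittag--Leffler propagator damps high modes
only algebraically, so the fine structure of the data is still present at
time $T$.

Our starting point is the FrFNO of Pang~\cite{pang}. It uses the fact that the
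linear response of a mode with eigenvalue $\lambda$ to a constant diffusivity
$\nu$ is a function of the single stiffness $z=\nu T^\alpha\lambda^s$. One table
in $z$ therefore gives the linear response on every grid. The remainder is
learned with $K$ Fourier modes on a grid of size $N_0$. The analysis and
experiments of~\cite{pang} end at an error floor governed by $\min(K,N_0)$,
which the table lowers by a constant factor. This leaves a basic question. Can
coarse labels determine the \emph{nonlinear} response at frequencies that the
coarse grid does not contain?

Existing guarantees require the coarse grid to resolve the output. Subedi and
Tewari~\cite{subedi} show that super-resolution is impossible without
structural assumptions, and they bound the floor by $O(N_0^{-\gamma})$ for
$\gamma$-H\"older outputs. The discretization bounds of~\cite{lst} and the
transferability bounds for graph networks in~\cite{levie,ruiz,levinma} compare
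discretizations of a common limit object, at rates limited by its regularity.
Polylogarithmic sample counts are known for linear elliptic solution
operators~\cite{schafer,boulle}, with labels that resolve the solution. General
Lipschitz operators need exponentially many samples~\cite{klm}. We know of no
earlier super-algebraic bound on the floor for a nonlinear PDE with unresolved
inputs.

The coordinate $z$ suggests another route. A large stiffness can be produced by
a large diffusivity as well as by a large wavenumber. A nonlinear response,
however, couples many stiffnesses along a tree of interactions, and the coarse
grid offers only one free diffusivity per node on a fixed planar stencil. We
prove that this is enough. One high-contrast field on the five-point grid can
be switched, by small perturbations, to display any tree of interactions of
degree up to $c\sqrt{N_0}$, with prescribed stiffnesses on its edges.

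The paper makes three contributions.
\begin{enumerate}
\item \textbf{Transfer from one grid to all meshes.} For analytic table
networks of bounded norm, of any width and depth, error $\exp(-N_0^3)$ on half
of the training law implies error $\exp(-c\sqrt{N_0})$ on every admissible
mesh, uniformly on a fixed ball of inputs (Theorem~\ref{thm:transfer}). The
theorem does not involve any particular equation.
\item \textbf{Learning with polylogarithmic resources.} For the small-data
solution operator of \eqref{eq:pde} on admissible meshes, accuracy
$\varepsilon$ needs polylogarithmically many grid points, samples and bits.
Large data are covered under an a priori bound, which holds for the Burgers
equation on fine grids when $\alpha<1$ and $s>1/2$ (Theorem~\ref{thm:total}).
\item \textbf{Lower bounds.} If the training stiffness and the number of label
digits are polynomial in $N_0$, the floor of the class is at best algebraic.
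No training on $n$ nodes gives a floor below $\exp(-Cn^2\log 2n)$
(Proposition~\ref{prop:lower}).
\end{enumerate}

Several ingredients have earlier sources. That small models detect all
identities of low degree is the principle behind the Amitsur--Levitzki
theorem~\cite{al}, identity testing~\cite{bw,rms}, and the independence of
elementary differentials~\cite{butcher}. There the small model is chosen freely
and the conclusion is exact. Here the stencil is fixed, the test operators have
no common norm bound, and the conclusion must survive errors in the labels.
Networks that filter with a diffusion operator appear in~\cite{levie,sharp}.
Emulation of Picard iteration by a neural operator is used in~\cite{furuya}.

\section{Problem formulation and spectral setting}\label{sec:setup}

\subsection{The equation on a mesh}

Fix the \emph{structural constants}
\[
\pi/3\le\omega<\theta<\pi,\qquad \sigma\in[\tfrac12,1),\qquad C_A\ge C_0,\qquad r\in(0,1],
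\]
where $C_0=C_0(\omega)$ is sufficiently large, and put $\kappa=(1-\sigma)/3$.
The letters $c,C$ denote positive constants that depend only on these numbers
and, in statements about the equation, on $\alpha$ and $f$. We write
$\|\cdot\|$ for the maximum norm and the matrix norm that it induces. Let
\[
\Sigma=\{z:|\arg(z+1)|<\omega\},\qquad \Omega=\{z:|\arg(z+2)|<\theta\}\supset\overline\Sigma .
\]
A \emph{mesh} is a finite set $X$ with two matrices $A,B$ acting on
$\mathbb C^X$. It is \emph{admissible} if
\begin{equation}\label{eq:adm}
\|(\zeta-A)^{-1}\|\le\frac{C_A}{1+|\zeta|},\qquad
\|B(\zeta-A)^{-1}\|\le\frac{C_A}{(1+|\zeta|)^{1-\sigma}}\qquad(\zeta\notin\Sigma).
\end{equation}
No bound is placed on $|X|$, $\|A\|$ or $\|B\|$, and $A,B$ need not commute.
After rescaling time so that $T=1$, the equation on a mesh is
\begin{equation}\label{eq:mesh}
\CD u+Au+\beta\,u\,Bu=f(u),\qquad u(0)=u_0,\qquad f(u)=\rho_1u+\rho_2u^2+\rho_3u^3 ,
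\end{equation}
where $u_0,\beta\in\mathbb C^X$ and products are pointwise. Whenever we discuss
\eqref{eq:mesh} we assume
\begin{equation}\label{eq:angle}
0<\alpha\le1,\qquad \theta<\pi-\alpha\pi/2 .
\end{equation}

A \emph{standard grid} consists of the interior nodes of the uniform grid of
width $h$ on $(0,1)^d$, with $A=\nu(-\Delta_h)^s$ and with $B$ the centered
difference in $x_1$. Here $\Delta_h$ is the $(2d+1)$-point Dirichlet Laplacian.

\begin{lemma}[Standard grids]\label{lem:standard}
Let $\omega>\pi/2$ and $\nu_{\min}>0$. If $C_A$ is large enough in terms of
$\omega,\sigma,\nu_{\min}$, then every standard grid with $\nu\ge\nu_{\min}$ and
$1/(2\sigma)\le s\le1$ is admissible, for all $h$ and $d$.
\end{lemma}

For $\alpha<1$ we may choose $\pi/2<\omega<\theta<\pi-\alpha\pi/2$, so the lemma
applies with no regularity of $\nu$. For $\alpha=1$ we need $\omega<\pi/2$, and
\eqref{eq:adm} is then an additional hypothesis on the mesh.

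\subsection{Tables}

For $\varphi$ holomorphic on $\Omega$ put
$[\varphi]_\gamma=\sup_\Omega(1+|z|)^\gamma|\varphi(z)|$. A \emph{table of type}
$\I$ is a function $g=g_\infty+g_0$ with $g_\infty\in\mathbb C$ and
$[g_0]_\kappa<\infty$. A \emph{table of type} $\II$ is a function $\psi$ with
$[\psi]_{\sigma+\kappa}<\infty$. On an admissible mesh,
\begin{equation}\label{eq:cauchy}
g(A)=g_\infty+\frac1{2\pi i}\int_{\partial\Sigma}g_0(\zeta)(\zeta-A)^{-1}d\zeta,\qquad
B\psi(A)=\frac1{2\pi i}\int_{\partial\Sigma}\psi(\zeta)B(\zeta-A)^{-1}d\zeta .
\end{equation}
Define $|g|_\I=|g_\infty|+C_*[g_0]_\kappa$ and $|\psi|_\II=C_*[\psi]_{\sigma+\kappa}$.
We fix $C_*\ge1$ so large that \eqref{eq:adm} gives
\begin{equation}\label{eq:tabnorm}
\|g(A)\|\le|g|_\I,\qquad\|B\psi(A)\|\le|\psi|_\II .
\end{equation}
Also $|g\tilde g|_\I\le|g|_\I|\tilde g|_\I$ and $|g\psi|_\II\le|g|_\I|\psi|_\II$.
Under \eqref{eq:angle} the Mittag--Leffler propagator $E_\alpha(-z)$ is a table
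of both types.

\section{The method}\label{sec:method}

\subsection{Table operators and the error metric}

A \emph{monomial} in the inputs $u,\beta$ is defined recursively. It is a
nonempty pointwise product of factors, each of one of the forms
\[
u,\qquad g(A)M',\qquad \beta B\psi(A)M',
\]
with $M'$ a monomial. The last two are factors of types $\I$ and $\II$. The
\emph{degree} of a monomial is the total number of occurrences of $u$ and
$\beta$. Its \emph{weight} $\wt(M)$ is the product of the norms of its tables.

A \emph{table operator} is a series $F=\sum_ic_iM_i$ with
$\sum_i|c_i|\wt(M_i)r^{\deg M_i}<\infty$. We identify two series if they agree
on all admissible meshes for $\|u\|,\|\beta\|\le r$, and we let $\|F\|_r$ be the
infimum of the sum over all representations. The space $\mathcal T$ of table
operators is a quotient of an $\ell^1$ space by a closed subspace, so it is
complete. It satisfies
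\begin{equation}\label{eq:algebra}
\|FF'\|_r\le\|F\|_r\|F'\|_r,\quad
\|g(A)F\|_r\le|g|_\I\|F\|_r,\quad
\|\beta B\psi(A)F\|_r\le r|\psi|_\II\|F\|_r ,
\end{equation}
and $\|F(u,\beta)\|\le\|F\|_r$ for $\|u\|,\|\beta\|\le r$. Errors are measured in
the worst case over all resolutions,
\[
\Err(F)=\sup\big\{\|F(u,\beta)\|:\ (X,A,B)\text{ admissible},\ \|u\|,\|\beta\|\le r/2\big\}.
\]

\subsection{Table networks}

A \emph{table network} computes vectors of fields by
\begin{equation}\label{eq:net}
v^0=u,\qquad v^{l}=\Phi_l\big(g_l(A)v^{l-1}+\beta B\psi_l(A)v^{l-1}\big),
\end{equation}
and returns one channel of the last layer. Here $g_l$ and $\psi_l$ are matrices
of tables, and $\Phi_l$ is a pointwise power series with no constant term.
Polynomials and GELU are examples. Constant tables give the usual pointwise
path. The \emph{majorant} of the network is the number obtained from
\eqref{eq:net} by replacing $u$ and $\beta B$ by $r$, each table by its norm,
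and each Taylor coefficient by its modulus. By \eqref{eq:algebra} the majorant
bounds the norm $\|\cdot\|_r$ of the network.

Let $\mathcal F_D$ be the set of networks with majorant at most $1$, polynomial
$\Phi_l$ and rational tables, whose coefficients are dyadic complex numbers and
which can be written down in at most $D$ bits. Thus $|\mathcal F_D|\le2^{D+1}$.

For constant $\nu$ a table is a diagonal multiplier in the sine basis, as
in~\cite{pang}. We depart from that architecture in two ways. The learned
filters are also tables, and all tables are applied to the operator $A$ with
its actual diffusivity.

\subsection{Training data}\label{sec:data}

Training uses the $n=(N_0-1)^2$ interior nodes of one square grid, with $s=1$.
In lattice units,
\begin{equation}\label{eq:train}
A=\nu L,\qquad (Ly)(x)=4y(x)-\sum_{x'\sim x}y(x'),\qquad
(By)(x)=\tfrac12\big(y(x+e_1)-y(x-e_1)\big),
\end{equation}
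with zero boundary values. This is the five-point discretization of
\eqref{eq:pde} with diffusivity $h^2\nu$ and advective strength $h\beta$. Put
\[
\delta=\exp(-N_0^3).
\]
Appendix~\ref{app:layout} defines a background field $\nu^0$ with values in
$[0,1/\delta]$ and a constant $\varrho\in(0,r]$. Under the \emph{training law}
$\mu$, the $3n$ numbers $u(x)$, $\beta(x)$ and $\nu(x)-\nu^0(x)$ are independent
and uniform on $[0,\varrho/20]$. The law depends only on $N_0$ and the
structural constants.

\section{Error analysis}\label{sec:theory}

This section states the results and explains how they fit together. The proofs
are in Appendix~\ref{app:proofs}.

\subsection{Three structural results}

Let $m$ be a small multiple of $\sqrt{N_0}$. On the ball of radius $r/2$, the
monomials of degree above $m$ contribute $O(2^{-m})$. Each of the other
monomials can be drawn as a tree with at most $2m$ vertices, with a product at
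each vertex and a table on each edge.

\emph{(i) The coarse grid isolates every tree.} Nodes of very large diffusivity
act as wires, nodes of small diffusivity act as switches, and isolated nodes of
intermediate diffusivity supply chosen stiffnesses $z_j$. For each tree and
each choice of one $z_j$ per edge, there is a Taylor coefficient of the
coarse-grid output to which no other tree contributes, in the limit of
infinitely fast wires. It measures a product of divided differences of the
tables (Lemma~\ref{lem:isolate}).

\emph{(ii) These measurements determine the tables on every mesh.} With
$O(m^2)$ stiffnesses $z_j$, the divided differences determine $g(A)$ and
$B\psi(A)$ up to an error exponentially small in $m$, for all admissible $A,B$
(Lemma~\ref{lem:recover}). The reconstruction is linear in each table. It can
therefore be applied to a sum of monomials in which cancellation occurs.

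\emph{(iii) The solution operator belongs to the class.} Let
$G(u_0,\beta)=u(1)$ be the solution operator of \eqref{eq:mesh}.

\begin{proposition}[Emulation]\label{prop:emul}
Assume \eqref{eq:angle}. There is $r_*>0$, depending on $\alpha,f$ and
$\omega,\theta,\sigma,C_A$, such that for $r\le r_*$ the map $G$ is a table
operator with $\|G\|_r\le1$. Moreover, for every $p\ge2$ there is
$F\in\mathcal F_D$ with $D\le p^C$ and $\|F-G\|_r\le Ce^{-cp}$.
\end{proposition}

\subsection{End-to-end bound and the comparison with bounded stiffness}

The first two results give the main theorem.

\begin{theorem}[Transfer from one grid]\label{thm:transfer}
There are $c,N_*>0$, depending only on the structural constants, such that the
following holds for $N_0\ge N_*$. If $F$ is a table operator with
$\|F\|_r\le1$ and
\[
\mu\big\{\|F(u,\beta)\|\le e^{-N_0^3}\big\}\ge\tfrac12
\]
on the training grid, then $\Err(F)\le e^{-c\sqrt{N_0}}$.
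\end{theorem}

To compare two networks of majorant at most $1$, apply the theorem to half
their difference. At the price of a smaller tolerance, the designed field
$\nu^0$ can be replaced by an unstructured one.

\begin{corollary}[Log-normal diffusivities]\label{cor:lognormal}
Let $\omega>\pi/2$ and let $N_0$ be large. On the grid \eqref{eq:train}, let
$\log\nu(x)$ be normal with mean zero and standard deviation $N_0^3$, and let
$u(x),\beta(x)$ be uniform on $[-r,r]$, all independently. If $\|F\|_r\le1$ and
$\mathbb E\|F(u,\beta)\|^2\le e^{-N_0^6}$, then $\Err(F)\le e^{-c\sqrt{N_0}}$.
\end{corollary}

\begin{theorem}[End-to-end error]\label{thm:total}
Assume \eqref{eq:angle} and $r\le r_*$. Let $N_0$ be large, let
$D=\lceil N_0^{C}\rceil$ with $C$ large, and let $0<p_0<1$. Draw
$n_{\rm tr}\ge D+1+\log_2(1/p_0)$ independent inputs from $\mu$, with labels
within $\delta$ of the values of $G$. Say that a network \emph{fits} if it is
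within $2\delta$ of every label. Then some $F\in\mathcal F_D$ fits. With
probability at least $1-p_0$, every $F\in\mathcal F_D$ that fits has the
following properties.
\begin{enumerate}
\item[(a)] $\Err(F-G)\le3e^{-c\sqrt{N_0}}$.
\item[(b)] For each $R\ge1$ there are $q\le C\sqrt{N_0}$ pairs of complex
numbers $(\tau_l,w_l)$, independent of $F$, the mesh and the data, such that
\begin{equation}\label{eq:large}
\Big\|u(1)-\sum_{l=1}^qw_lF(\tau_lu_0,\tau_l\beta)\Big\|\le C_Re^{-c_R\sqrt{N_0}} .
\end{equation}
This holds on every admissible mesh for all $\|u_0\|,\|\beta\|\le R$ such that,
for each $\tau\in[0,1]$, the solution with data $(\tau u_0,\tau\beta)$ exists on
$[0,1]$ and is bounded by $R$.
\item[(c)] Let $\alpha<1$ and $f=0$, with the constants chosen as in
Lemma~\ref{lem:standard}. Then \eqref{eq:large} holds for all real
$\|u_0\|,\|\beta\|\le R$ on every standard grid with $\nu\ge\nu_{\min}$,
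$1/(2\sigma)\le s\le1$ and $h^{2s-1}\le\nu_{\min}/(4dR^2)$.
\end{enumerate}
\end{theorem}

Accuracy $\varepsilon$ therefore needs $N_0=O(\log^2(1/\varepsilon))$, with $D$,
$n_{\rm tr}$ and the number of label digits polynomial in $\log(1/\varepsilon)$.
The network has seen only the local Laplacian on one two-dimensional grid. In
(c) it is accurate for the fractional Laplacians, in every dimension, on
arbitrarily fine grids and for discontinuous $u_0$, $\nu$ and $\beta$.

The next result describes what no training procedure can achieve for the unit
ball of $\mathcal T$.

\begin{proposition}[Lower bounds]\label{prop:lower}
Choose the constants as in Lemma~\ref{lem:standard}, with $\nu_{\min}\le1$.
\begin{enumerate}
\item[(a)] Let $Z\ge1$ and $0<\delta'<1/e$. There is a monomial $F$ of degree
two with $\|F\|_r\le1$ such that $\|F(u,\beta)\|\le\delta'$ for $\|u\|\le r$ on
every admissible mesh with $\|A\|\le Z$, whereas
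$\Err(F)\ge c/\big(Z\log^2(1/\delta')\big)$.
\item[(b)] For every $n\ge1$ there is $F$ with $\|F\|_r\le1$ that vanishes on
all admissible meshes with at most $n$ nodes, whereas
$\Err(F)\ge\exp(-Cn^2\log2n)$.
\end{enumerate}
Both lower bounds already hold on standard grids with $d=2$, $s=1$ and $\nu=1$.
\end{proposition}

In each case the labels cannot distinguish $F$ from $0$. On a two-dimensional
standard grid with $s=1$ we have $\|A\|\le8N_0^2\max\nu$. With bounded training
diffusivities, the tolerance of Theorem~\ref{thm:transfer} thus leaves a floor
of at least $cN_0^{-8}$. Since the example in (a) is quadratic, knowing the
linear propagator exactly does not help. Part (b) forces
$N_0\ge(\log(1/\varepsilon))^{1/4-o(1)}$ in two dimensions.

\subsection{Scope}

The results are limited in five respects.
(i)~They are asymptotic. The tolerance $\exp(-N_0^3)$ calls for extended
precision, and the constants say nothing about the $17^2$ grid of~\cite{pang}.
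We report no experiments.
(ii)~The activations must be analytic and the majorant bounded. ReLU networks
and weights indexed by mode number are not covered.
(iii)~We prove that a fitting network exists and that every fitting network in
the class generalizes. We do not prove that gradient descent finds one.
(iv)~Applying a rational table requires shifted linear solves with $A$ on the
query mesh.
(v)~The target is the solution of \eqref{eq:mesh} on the query mesh, exact in
time, and each pair $(\alpha,f)$ has its own network.

\section{Concluding remarks}

A coarse grid contains few wavenumbers, but its diffusivity can carry a wide
range of stiffnesses. For analytic networks of bounded norm that depend on the
mesh through stiffness tables, this determines the nonlinear response at all
resolutions. The floor falls from a power of $N_0$ to $\exp(-c\sqrt{N_0})$.

Three questions remain. The optimal exponent of $N_0$ in the logarithm of the
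floor lies between $1/2$ and $4$. We do not know whether a training tolerance
polynomial in $\varepsilon$ suffices. Nor do we know whether a similar theorem
holds for Lipschitz activations.

\appendix
\section{Complete statements and proofs}\label{app:proofs}

We write $\varphi[0^l,z]$ for the divided difference of $\varphi$ at $z$ and $l$
copies of $0$. Thus $\varphi(z)-z^l\varphi[0^l,z]$ is the Taylor polynomial of
$\varphi$ at $0$ of degree less than $l$. The integer $m$ is always assumed to
be large.

\subsection{Admissibility of standard grids}

\begin{proof}[Proof of Lemma~\ref{lem:standard}]
Put $L_h=-\Delta_h$. For $s<1$,
\begin{equation}\label{eq:bala}
L_h^s=\frac{s}{\Gamma(1-s)}\int_0^\infty(I-e^{-tL_h})\,t^{-1-s}\,dt .
\end{equation}
Hence, for $s\le1$, the matrix $A=\nu L_h^s$ has nonpositive off-diagonal
entries and nonnegative row sums. It follows that $\|e^{-tA}\|\le1$ and
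$\|(\zeta-A)^{-1}\|\le1/|\RE\zeta|$ for $\RE\zeta<0$. Since $\omega>\pi/2$, this
is the first bound in \eqref{eq:adm}.

The one-dimensional lattice heat kernel is unimodal with maximum at most
$Cht^{-1/2}$, so its total variation is at most twice this number. By odd
reflection, $\|Be^{-tL_h}\|\le Ct^{-1/2}$. Let $S_t$ be the $s$-stable
subordinator. Then $e^{-tL_h^s}=\mathbb E\,e^{-S_tL_h}$ and
$\mathbb E\,S_t^{-1/2}=t^{-1/(2s)}\Gamma(1+\frac1{2s})/\Gamma(\frac32)$. Taking
the Laplace transform gives $\|B(\lambda+L_h^s)^{-1}\|\le C\lambda^{\sigma-1}$
for $\lambda\ge1$, with $C$ depending only on $\sigma$. Therefore
\[
\|By\|\le C\lambda^{\sigma-1}\big(\lambda\|y\|+\nu_{\min}^{-1}\|Ay\|\big).
\]
Take $y=(\zeta-A)^{-1}\xi$ and $\lambda=1+|\zeta|$ to obtain the second bound.
\end{proof}

\subsection{Normal form}

The \emph{shape} of a monomial is the rooted tree with one vertex for each
product and one edge, of type $\I$ or $\II$, for each factor of that type. A
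vertex $v$ has $a_v$ child edges of type $\I$ and $b_v$ of type $\II$, and it is
labeled by its number $c_v$ of factors $u$. Leaves have $c_v\ge1$, and the
degree is $\sum_v(b_v+c_v)$. Isomorphisms preserve roots, types and labels. A
shape is \emph{reduced} if no vertex other than the root has
$(a_v,b_v,c_v)=(1,0,0)$. A monomial is \emph{normal} if its shape is reduced and
all its tables of type $\I$ vanish at $0$.

\begin{lemma}[Normal form]\label{lem:normal}
A reduced shape of degree at most $m$ has at most $2m$ vertices, and there are
at most $C^m$ such shapes. A monomial $M$ of degree at most $m$ is a finite sum
$\sum c_iM_i$ of normal monomials of the same degree with
$\sum|c_i|\wt(M_i)\le9^m\wt(M)$.
\end{lemma}

\begin{proof}
At most $m$ vertices have $b_v+c_v>0$, and they include all leaves. Every other
non-root vertex has at least two children, so there are at most $m-1$ of those.
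This gives the first bound. The second follows by counting plane trees, edge
types and labels.

If a non-root product consists of a single factor of type $\I$, multiply its
table into the table on the edge above. This does not increase the weight, and
repeating it gives a reduced shape. Now write each table of type $\I$ as
$g(0)+(g-g(0))$, where $|g(0)|+|g-g(0)|_\I\le3|g|_\I$, and expand. Choosing the
constant contracts an edge. Contraction of a type $\I$ edge keeps the shape
reduced, since its upper vertex is either the root or has at least two factors.
\end{proof}

\subsection{Recovery of tables (statement and proof)}

\begin{lemma}[Recovery]\label{lem:recover}
Put $\eta=(r/40)^m$. There are $J\le Cm^2$ numbers $z_j\in[1,e^{Cm^2}]$ with the
following property. For every admissible mesh and every $1\le l\le90m^2$ there
are matrices $Q^\I_{l,j},Q^\II_{l,j}$ of norm at most $e^{Cm^4}$ such that
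\[
\Big\|g(A)-\sum_jg[0^l,z_j]\,Q^\I_{l,j}\Big\|\le\eta|g|_\I,\qquad
\Big\|B\psi(A)-\sum_j\psi[0^l,z_j]\,Q^\II_{l,j}\Big\|\le\eta|\psi|_\II
\]
for all tables $g$ of type $\I$ with $g(0)=0$ and all tables $\psi$ of type $\II$.
\end{lemma}

\begin{proof}
Let $[\varphi]_\kappa\le1$ and let $k=C_2m$, with a large integer $C_2$ chosen at
the end.

\emph{Interpolation from values.} The map $y(z)=(z+2)^{\pi/(2\theta)}$ takes
$\Omega$ onto the right half-plane. Define the \emph{small nodes}
$x_0,\dots,x_{k^2}\in[1,e^{Ck}]$ by $y_i:=y(x_i)=y(1)e^{i/k}$. As in Newman's
construction~\cite{newman}, put $b(y)=\prod_i(y-y_i)/(y+y_i)$. Let $y=y(\zeta)$,
where $\zeta\in\partial\Sigma\cup\{0\}$ and $|\zeta|\le e^{k/2}$. Then
$|\arg y|\le\pi\omega/(2\theta)<\pi/2$ and $c\le|y|\le y(1)e^k$. So at least $k$
of the $y_i$ are comparable to $|y|$, and their factors have modulus at most
$1-c$. The other factors have modulus at most $1$. Hence $|b(y)|\le e^{-ck}$.

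Put $\Phi=\varphi\circ y^{-1}$ and integrate
\[
\frac{\Phi(w)}{b(w)}\cdot\frac{2\RE y}{(w-y)(w+\bar y)}\cdot\frac{dw}{2\pi i}
\]
along vertical lines tending to the imaginary axis. On that axis $|b|=1$ and
the kernel has the modulus of the Poisson kernel. The residue theorem gives
\[
\Big|\varphi(\zeta)-\sum_ie_i(\zeta)\varphi(x_i)\Big|\le|b(y)|,\qquad
e_i(\zeta)=\frac{2\RE y\;b(y)}{b'(y_i)(y-y_i)(y_i+\bar y)} .
\]
We have $|b(y)/(y-y_i)|\le1/y_i$ and
$2y_i|b'(y_i)|=\prod_{i'\ne i}\tanh(|i-i'|/2k)\ge e^{-Ck}$, because $\log\tanh$
is integrable on $(0,\infty)$. Therefore $|e_i(\zeta)|\le e^{Ck}$.

\emph{Values from divided differences.} Define the \emph{large nodes}
$Z,2Z,\dots,90m^2Z$, where $Z=e^{C_3m^2}$ exceeds all small nodes. Let
$\lambda_1,\dots,\lambda_l$ be the Lagrange basis for $Z,\dots,lZ$. For
$0\le x\le Z$ we have $|\lambda_i(x)|\le\binom li$. Lagrange interpolation is
exact on polynomials of degree less than $l$, so
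\[
\varphi(x)-\sum_{i=1}^l\lambda_i(x)\varphi(iZ)
=x^l\varphi[0^l,x]-\sum_{i=1}^l\lambda_i(x)(iZ)^l\varphi[0^l,iZ].
\]
The sum on the left has modulus at most $2^lZ^{-\kappa}\le e^{-m^2}$ if $C_3$ is
large. Let $z_1,\dots,z_J$ list the small and large nodes. The two steps give
continuous functions $d_{l,j}$, independent of $\varphi$, with
\[
\Big|\varphi(\zeta)-\sum_jd_{l,j}(\zeta)\varphi[0^l,z_j]\Big|\le2e^{-c_1k},\qquad
|d_{l,j}(\zeta)|\le e^{Cm^4}.
\]
Here $c_1\in(0,1]$ does not depend on $C_2$.

\emph{Operators.} Truncate the integrals \eqref{eq:cauchy} at
$|\zeta|=e^{c_1k/2}$. For tables of norm one this costs $Ce^{-\kappa c_1k/2}$.
On the remaining contour substitute the last formula for $g_0$ or $\psi$. By
\eqref{eq:adm} this costs at most $Ce^{-c_1k/2}$. For $g$, use the formula also
at $\zeta=0$ to recover $g_\infty=-g_0(0)$, and note that
$g_0[0^l,z]=g[0^l,z]$. The total error is at most $\eta$ when $C_2$ is large.
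\end{proof}

\subsection{The high-contrast field}\label{app:layout}

Put $V=2m$ and $\ell=4V+6$. The field consists of $V$ \emph{cells}, which are
the translates by $(i\ell,0)$, $0\le i<V$, of the following configuration in
$\mathbb Z^2$. Intervals denote sets of integers.
\begin{itemize}
\item The \emph{hub} is the site $(5,3)$.
\item The $j$th \emph{clock} is the site $(2,2j+3)$, for $1\le j\le J$.
\item There are four \emph{buses}. Two are the vertical lines
$\{0\}\times[1,2J+3]$ and $\{4\}\times[3,2J+3]$. The other two are
\begin{align*}
\mathsf b_\I&=\{(5,2)\}\cup\big([5,2V+4]\times\{1\}\big),\\
\mathsf b_\II&=\big([6,2V+6]\times\{3\}\big)\cup\{(2V+6,2)\}\cup\big([2V+6,4V+4]\times\{1\}\big).
\end{align*}
\item The \emph{inlet} is $(0,0)$. The \emph{outlets} are the sites $(a,0)$ with
$a$ even and $6\le a\le4V+4$. The $V$ outlets with $a\le2V+4$ have type $\I$ and
touch $\mathsf b_\I$. The other $V$ have type $\II$ and touch $\mathsf b_\II$.
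\end{itemize}
Clocks and bus sites are called \emph{fast}, and all other sites are
\emph{slow}. Each bus is an induced path, different buses are not adjacent, and
clocks have only slow neighbors. In particular \emph{a fast site has at most
two fast neighbors}. The west neighbor of a hub lies on the second vertical
bus, its south neighbor on $\mathsf b_\I$, and its east neighbor on
$\mathsf b_\II$.

The rectangle $[0,V\ell]\times[-V\ell,2J+3]$ has sides $O(m^2)$. We take
$m=\lfloor c_0\sqrt{N_0}\rfloor$, with $c_0$ so small that a translate of this
rectangle lies in the interior of the training grid. Define
\[
\nu^0=0\ \text{ on slow sites},\qquad \nu^0=z_j/4\ \text{ on $j$th clocks},\qquad
\nu^0=1/\delta\ \text{ on buses}.
\]

Suppose that $\nu=\nu^0$ on the fast sites. Let $R^\infty(\zeta)\xi$ be the
solution $y$ of the system $(\zeta-\nu L)y=\xi$ in which the equation at each
bus site $x$ is replaced by $(Ly)(x)=0$. For a monomial $M$, let $M^\infty$ be
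its value when $R^\infty(\zeta)$ replaces $(\zeta-A)^{-1}$ in \eqref{eq:cauchy}.

\begin{lemma}[Training meshes]\label{lem:train}
There is an absolute constant $\varrho_0>0$ such that the mesh \eqref{eq:train}
is admissible for every complex $\nu$ with $\|\nu-\nu^0\|\le\varrho_0$. If also
$\nu=\nu^0$ on the fast sites, then $R^\infty$ is well defined, and for
$\|u\|,\|\beta\|\le1$ every monomial with at most $2m$ edges satisfies
\begin{equation}\label{eq:limit}
\|M-M^\infty\|\le Cm\,\delta^{\kappa/2}\wt(M).
\end{equation}
\end{lemma}

The constant in the training law is $\varrho=\min(r,\varrho_0)$.

\begin{proof}
Let $\zeta\notin\Sigma$ and $t\ge0$. Since $\omega\ge\pi/3$,
\[
|\zeta-t|\ge\tfrac{\sqrt3}2\max(|\zeta+1|,t+1)\ge\tfrac14(1+|\zeta|).
\]
Suppose $(\zeta-\nu^0L)y=\xi$. At slow sites $|y(x)|\le4\|\xi\|/(1+|\zeta|)$. At
fast sites the inequality with $t=4\nu^0(x)$ gives
\[
|y(x)|\le\frac{4\|\xi\|}{1+|\zeta|}+\frac1{2\sqrt3}\sum_{x'\sim x}|y(x')| .
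\]
At most two neighbors are fast and $2/(2\sqrt3)<1$. Hence
$\|y\|\le C\|\xi\|/(1+|\zeta|)$ with an absolute constant. The perturbation
$(\nu-\nu^0)L$ has norm at most $8\varrho_0$ and is absorbed by a Neumann
series. As $\|B\|\le1$, the mesh is admissible.

The same argument applies when the bus equations are replaced by
$(Ly)(x)=\xi'(x)$, with the factor $1/4$ in place of $1/(2\sqrt3)$ on the buses.
It gives unique solvability and $\|y\|\le C(\|\xi\|/(1+|\zeta|)+\|\xi'\|)$. The
true resolvent $y=(\zeta-A)^{-1}\xi$ solves this system with
$\xi'=\delta(\zeta y-\xi)$, and $\|\xi'\|\le C\delta\|\xi\|$. Therefore
\[
\|(\zeta-A)^{-1}-R^\infty(\zeta)\|\le C\min\big(\delta,(1+|\zeta|)^{-1}\big)
\le C\delta^{\kappa/2}(1+|\zeta|)^{\kappa/2-1}.
\]
Each operator in \eqref{eq:cauchy} thus changes by at most $C\delta^{\kappa/2}$
times the norm of its table. Replacing the edges one at a time gives
\eqref{eq:limit}.
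\end{proof}

\subsection{Isolation of a tree (statement and proof)}

Fix a reduced shape $\tr$ of degree at most $m$, and an index
$j_e\in\{1,\dots,J\}$ for each edge $e$. We draw $\tr$ on the grid by the usual
depth-first drawing of a tree in a half-plane.

Number the vertices in depth-first order, visiting children of type $\II$ first,
and assign the $i$th vertex to the hub of the $i$th cell. Write $x_v$ for the
hub of $v$, and $x_{\rm root}$ for the hub of the first cell. Give the child
edges of $v$, in the order in which they are visited, distinct outlets of the
matching type in the cell of $v$, going from right to left. Let an edge $e$
from $v$ to $v'$ have outlet $(a,0)$, and let $(b,0)$ be the inlet of the cell
of $v'$. The \emph{corridor} of $e$ starts with the lattice path
\[
(a,0)\to(a,a-b)\to(b,a-b)\to(b,0)
\]
and ends with the three sites $(b+1,2j_e+3)$, $(b+2,2j_e+3)$, $(b+3,2j_e+3)$.
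The middle one of these three is a clock. All other corridor sites are slow,
and we call them \emph{gates}. By the chosen order, the intervals $[a,b]$ are
pairwise nested or disjoint, with distinct even endpoints. So each lattice path
is induced, and different corridors are not adjacent.

Let $l_e$ be the number of gates of $e$, plus $2$ if $e$ has type $\I$ and plus
$1$ if it has type $\II$. Then $l_e\le3V\ell+5\le90m^2$, and $l_e$ does not
depend on $\jj=(j_e)$. Consider the following product of input variables, which
has total degree at most $Cm^3$:
\begin{equation}\label{eq:probe}
\mathfrak m_{\tr,\jj}=\prod_{x\text{ a gate}}\nu(x)\;
\prod_{v}\nu(x_v)^{a_v}\,\beta(x_v)^{b_v}\,u(x_v)^{c_v}.
\end{equation}

\begin{lemma}[Isolation]\label{lem:isolate}
There is a number $\Theta=\Theta(\tr,\jj)$ with $|\Theta|\ge e^{-Cm^3}$ such that
the following holds. Let $M$ be a normal monomial, with table $\varphi_e$ on its
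edge $e$. Then the Taylor coefficient of $\mathfrak m_{\tr,\jj}$ in
$M^\infty(x_{\rm root})$, expanded at $(u,\beta,\nu)=(0,0,\nu^0)$, equals
\[
\Theta\sum_{\iota}\prod_{e\in\tr}\varphi_{\iota(e)}[0^{l_e},z_{j_e}],
\]
where $\iota$ runs over the isomorphisms from $\tr$ to the shape of $M$. In
particular the coefficient is zero if the shapes differ.
\end{lemma}

\begin{proof}
We may set $u=\beta=0$ off the hubs $x_v$, and $\nu=\nu^0$ off these hubs and the
gates. Let $Y$ consist of the hubs $x_v$ and the corridors, and let $\mathsf b$
be the union of all buses.

\emph{Elimination of the buses.} Let $\xi$ vanish outside $Y\cup\mathsf b$, and
put $y=R^\infty(\zeta)\xi$. At slow sites outside $Y$ we have $\nu=0$, and so
$y=0$. A clock outside $Y$ has only such neighbors, so $y=0$ there too. On the
buses $y_{\mathsf b}=-L_{\mathsf{bb}}^{-1}L_{\mathsf bY}y_Y$. It follows that
\[
y_Y=(\zeta-\nu\widetilde L)^{-1}\xi_Y,\qquad
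\widetilde L=L_{YY}-L_{Y\mathsf b}L_{\mathsf{bb}}^{-1}L_{\mathsf bY},
\]
and that $By=\widetilde By_Y$ at the hubs, for a fixed matrix $\widetilde B$. By
induction on the monomial, $M^\infty$ vanishes outside $Y\cup\mathsf b$, and on
$Y$ it is the value of $M$ for the matrices $\nu\widetilde L$ and $\widetilde B$.

The matrix $L_{\mathsf{bb}}^{-1}$ is block diagonal, with one block for each bus.
Its Neumann series shows that every entry within a block is at least
$4^{-Cm^2}$. Apart from diagonal entries, $\widetilde L$ therefore links exactly
the following pairs:
\begin{itemize}
\item consecutive sites in the sequence consisting of $x_v$, the corridor of an
edge from $v$ to $v'$, and $x_{v'}$;
\item two outlets in $Y$ that touch the same bus.
\end{itemize}
The centered difference uses only the east and west neighbors. So the row of
$\widetilde B$ at a hub involves only the hub itself, its outlets of type $\II$,
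and the gate just before it. The entries of $\widetilde L$ across a bus, and
those of $\widetilde B$ at outlets of type $\II$, have modulus at least
$e^{-Cm^2}$. The other links of $\widetilde L$ have entry $-1$.

\emph{Expansion in walks.} Write $\nu\widetilde L=\mathsf D+P$, where $\mathsf D$
is diagonal, with entry $z_{j_e}$ at the clock of $e$ and $0$ elsewhere. The row
of $P$ at a slow site $x$ is $\nu(x)$ times the row of $\widetilde L$. At a clock
it has the entry $-z_{j_e}/4$ at the two adjacent gates. The resolvent series
gives the following expansion in the slow variables $\nu(x)$:
\[
\varphi(\mathsf D+P)_{xx'}=\sum_{k\ge0}\ \sum_{x=x_0,\dots,x_k=x'}
\varphi[\mathsf D_{x_0},\dots,\mathsf D_{x_k}]\;P_{x_0x_1}\cdots P_{x_{k-1}x_k}.
\]
Thus $M^\infty(x_{\rm root})$ is a sum over \emph{placements}. A placement puts
each vertex of $M$ on a site of $Y$, with the root on $x_{\rm root}$, and joins
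the ends of each edge by a walk, possibly of length zero. The walk of a type
$\II$ edge begins with one \emph{$B$-step}. A $B$-step out of $x$ contributes
$\beta(x)$, an ordinary step out of a slow site $x$ contributes $\nu(x)$, and a
factor $u$ placed at $x$ contributes $u(x)$.

Take a placement with a nonzero contribution to \eqref{eq:probe}. In total its
walks leave each gate exactly once. They leave $x_v$ by exactly $a_v$ ordinary
steps and $b_v$ $B$-steps. We show that it comes from an isomorphism.

\emph{Each gate is left in the forward direction.} Every leaf $v$ of $\tr$ has
$c_v\ge1$, so the walks reach its hub. The link from a gate to the next site is
a bridge that separates $x_{\rm root}$ from the hub of some leaf. It must
therefore be crossed forward, and this is the only departure from the gate.

\emph{Each hub is left once to each of its outlets.} By the previous step, an
outlet can be entered only from its own hub. The hub $x_v$ has $a_v+b_v$ outlets
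in $Y$ and is left exactly that many times. The $b_v$ $B$-steps cannot reach
outlets of type $\I$. So they go to the $b_v$ outlets of type $\II$, and the
ordinary steps go to those of type $\I$.

\emph{Each corridor is traversed exactly once.} Since $u$ vanishes on
corridors, every arrival at a corridor site is followed by a departure, and
different arrivals give different departures. Hence each gate is entered only
once, from the preceding site. Each clock is then entered once and left once,
forward. Consequently each hub $x_v$ is entered once, except $x_{\rm root}$,
which is never entered.

\emph{Each hub carries exactly one vertex of $M$.} A vertex of $M$ placed on a
corridor has no factor $u$ and no factor of type $\II$. Each of its factors
needs its own departure from that site, so it consists of one factor of type
$\I$. This is impossible because $M$ is reduced. So all vertices lie on hubs. A
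walk of length zero at a hub would contribute $g(0)=0$. Every edge of $M$
therefore leaves its hub, and each hub carries at most one vertex. If $x_v$
carried none, then $v$ would not be the root and a single walk would pass
through $x_v$. This would force $(a_v,b_v,c_v)=(1,0,0)$, which is impossible
because $\tr$ is reduced.

The placement thus defines an isomorphism $\iota$. Conversely, each isomorphism
gives exactly one such placement. The walk along $e$, after the initial
$B$-step if there is one, visits $l_e$ slow sites and one clock. It contributes
$\varphi_{\iota(e)}[0^{l_e},z_{j_e}]$. The remaining numerical factor $\Theta$
is the product of the entries of $\widetilde L$ and $\widetilde B$ along the
corridors and of the numbers $z_{j_e}/4\ge1/4$. It does not depend on $M$ or
$\iota$. Each of the fewer than $2m$ walks crosses three buses, so
$|\Theta|\ge e^{-Cm^3}$.
\end{proof}

\subsection{From half of the inputs to Taylor coefficients}

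\begin{lemma}[Propagation of smallness]\label{lem:small}
Let $\Phi$ be holomorphic with $|\Phi|\le1$ on the unit polydisc of
$\mathbb C^k$. Suppose that $|\Phi|\le\delta<1$ on a subset $E$ of
$\mathcal C=[0,1/20]^k$ with $|E|\ge|\mathcal C|/2$. Then every Taylor
coefficient of $\Phi$ at $0$ of total degree $q\ge1$ has modulus at most
$(40q)^q\delta^{c/\log2k}$, where $c>0$ is absolute.
\end{lemma}

\begin{proof}
We use Cartan's minimum modulus theorem~\cite[Ch.~I, Theorem~11]{levin}. If
$\chi$ is holomorphic on $|\tau|\le4e$, $\chi(0)=1$ and $0<\epsilon\le1$, then
\[
\log|\chi(\tau)|\ge-\Big(2+\log\frac{3e}{2\epsilon}\Big)\log\max_{|\tau'|=4e}|\chi(\tau')|
\]
for $|\tau|\le2$, outside discs whose radii sum to at most $8\epsilon$. Now let
$|\chi|\le1$ on $|\tau|\le12$, and let $|\chi|\le\delta$ on a subset of $[0,1]$ of
measure $\lambda$. Apply the theorem to $\chi(\tau_0+\cdot)/\chi(\tau_0)$ with
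$\epsilon=\lambda/32$. The exceptional discs cannot cover the subset, so
\begin{equation}\label{eq:cartan}
|\chi(\tau_0)|\le\delta^{c/\log(2/\lambda)}\qquad(|\tau_0|\le1).
\end{equation}

We reduce to this case as in~\cite{bg}. Fix $x\in\mathcal C$. If $E$ occupied at
most a fraction $\lambda$ of every segment from $x$ to $\partial\mathcal C$,
polar coordinates would give $|E|\le k\lambda|\mathcal C|$. So $E$ occupies at
least $1/(4k)$ of some segment $[x,x']$. Apply \eqref{eq:cartan} to
$\Phi(x+\tau(x'-x))$. This gives $|\Phi|\le\delta_1:=\delta^{c/\log2k}$ on all of
$\mathcal C$. Next apply \eqref{eq:cartan} to $\Phi(\tau x)$ with $\lambda=1$. By
Cauchy's estimate, the homogeneous part $\Phi_q$ of degree $q$ satisfies
$|\Phi_q|\le\delta_1^c$ on $\mathcal C$. Finally, the coefficient of $x^\gamma$
in $\Phi_q$ is the mixed forward difference of order $\gamma$ at $0$, with step
$1/(20q)$, multiplied by $(20q)^q/\gamma!$.
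\end{proof}

\subsection{Proof of the transfer theorem}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Take a representation of $F$ whose weighted sum is at most $2$, and let $F_m$ be
its part of degree at most $m$. Then $\Err(F-F_m)\le2^{-m}$. By
Lemma~\ref{lem:normal} we may write $F_m=\sum_ic_iM_i$ with normal $M_i$ and
\[
\sum_i|c_i|\wt(M_i)\le W:=2(9/r)^m .
\]
Let $\varphi_{i,e}$ be the tables of $M_i$. For a reduced shape $\tr$ of degree
at most $m$ define
\[
H(\tr,\jj)=\frac1{|\Aut\tr|}\sum_ic_i\sum_\iota\prod_{e\in\tr}\varphi_{i,\iota(e)}[0^{l_e},z_{j_e}],
\]
where $\iota$ runs over the isomorphisms from $\tr$ to the shape of $M_i$.

\emph{The training grid bounds $H$.} By Lemma~\ref{lem:train},
$F(x_{\rm root})$ is a holomorphic function of the $3n$ variables
$(u,\beta,\nu-\nu^0)$ on the polydisc of radius $\varrho$, and it is bounded
by~$1$. By hypothesis and Lemma~\ref{lem:small}, its coefficient at
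$\mathfrak m_{\tr,\jj}$ is at most $e^{Cm^4}\delta^{c/\log N_0}$ in modulus. Only
$F_m$ contributes to this coefficient, since $\mathfrak m_{\tr,\jj}$ has degree
at most $m$ in $(u,\beta)$. By \eqref{eq:limit} and Cauchy's estimate, replacing
each $M_i$ by $M_i^\infty$ changes the coefficient by at most
$e^{Cm^3}\delta^{\kappa/2}$. After this replacement it equals
$\Theta\,|\Aut\tr|\,H(\tr,\jj)$, by Lemma~\ref{lem:isolate}. Hence
\begin{equation}\label{eq:H}
|H(\tr,\jj)|\le\exp\big(Cm^4-cN_0^3/\log N_0\big).
\end{equation}

\emph{The numbers $H$ control every mesh.} Take an admissible mesh and
$\|u\|,\|\beta\|\le r/2$. Let $M_i$ have shape $\tr$, and fix an isomorphism
$\iota$. On each edge $\iota(e)$, replace $g(A)$ or $B\psi(A)$ by its
approximation from Lemma~\ref{lem:recover} with $l=l_e$. By \eqref{eq:tabnorm}
this changes $M_i$ by at most $((1+\eta)^{2m}-1)\wt(M_i)\le4m\eta\wt(M_i)$.
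Average over $\iota$, sum over $i$, and expand by multilinearity. We obtain
\[
\Big\|F_m-\sum_{\tr,\jj}H(\tr,\jj)\,M_{\tr,\jj}\Big\|\le4m\eta W\le2^{-m}.
\]
Here $M_{\tr,\jj}$ is the expression of shape $\tr$ with the matrix
$Q^\I_{l_e,j_e}$ or $\beta Q^\II_{l_e,j_e}$ on the edge $e$. Its norm is at most
$e^{Cm^5}$, and there are at most $C^mJ^{2m}$ pairs $(\tr,\jj)$. By \eqref{eq:H}
the sum has norm at most $\exp(Cm^5-cN_0^3/\log N_0)$. This is below $2^{-m}$
because $m^5\le CN_0^{5/2}$. Thus $\Err(F)\le3\cdot2^{-m}\le e^{-c\sqrt{N_0}}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lognormal}]
For $\omega>\pi/2$, every mesh \eqref{eq:train} with $\nu>0$ is admissible,
because $\|e^{-tA}\|\le1$ and $\|B\|\le1$. Let $\mu'$ be the law in the
corollary. Under $\mu$, the event $\min\nu<\delta$ has probability at most
$20n\delta/\varrho\le1/4$. On $[\delta,1+1/\delta]$ the log-normal density is at
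least $e^{-2N_0^3}$. So $\mu\le e^{3N_0^5}\mu'$ outside that event. By Markov's
inequality,
\[
\mu\{\|F\|>\delta\}\le\tfrac14+e^{3N_0^5}\delta^{-2}e^{-N_0^6}\le\tfrac12 ,
\]
and Theorem~\ref{thm:transfer} applies.
\end{proof}

\subsection{Emulation of the solution operator}

\begin{proof}[Proof of Proposition~\ref{prop:emul}]
The constants in this proof do not depend on $r\le1$.

\emph{Kernel bounds.} Choose $\theta'>\theta$ and $\phi\in(0,\pi/2)$ with
$\theta'+\alpha\phi<\pi-\alpha\pi/2$. Put $\Omega'=\{|\arg(z+4)|<\theta'\}$,
$S=\{0<|t|<4,\ |\arg t|<\phi\}$, and
\[
E(t,z)=E_{\alpha,1}(-t^\alpha(z-\rho_1)),\qquad
K(t,z)=t^{\alpha-1}E_{\alpha,\alpha}(-t^\alpha(z-\rho_1)).
\]
The entire functions $E_{\alpha,1}(w)$ and $E_{\alpha,\alpha}(w)$ are
$O(1/(1+|w|))$ on $|\arg w|\ge\alpha\pi/2+\epsilon$, for each
$\epsilon>0$~\cite[Theorem~1.6]{podlubny}. Our arguments stay within a bounded
distance of such a sector. Hence
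\begin{equation}\label{eq:ML}
|E(t,z)|+|t|^{1-\alpha}|K(t,z)|\le C\big(|t|^\alpha(1+|z|)\big)^{-\vartheta}
\qquad(t\in S,\ z\in\Omega',\ 0\le\vartheta\le1).
\end{equation}

With $U=(u,w)$, $w=\beta Bu$ and $\mathcal N(U)=-uw+\rho_2u^2+\rho_3u^3$, the
Duhamel formula for \eqref{eq:mesh} reads
\begin{equation}\label{eq:mild}
U=U_{\rm lin}+\mathcal K\mathcal N(U).
\end{equation}
The first components of $U_{\rm lin}(t)$ and $\mathcal K\xi(t)$ are $E(t,A)u_0$
and $\int_0^tK(t-t',A)\xi(t')\,dt'$. The second components are obtained by
applying $\beta B$ to $E$ and $K$. Put
\[
a=\alpha\kappa,\quad b=\alpha(\sigma+\kappa),\quad\gamma=a+b=\alpha(1-\kappa)<\alpha,\qquad
|U|_t=|t|^a\|u(t)\|_r+|t|^b\|w(t)\|_r .
\]
Note that $3a\le\gamma$. Use \eqref{eq:ML} with $\vartheta=\kappa$ and
$\vartheta=\sigma+\kappa$, together with \eqref{eq:algebra}. This gives
$|U_{\rm lin}|_t\le C_1r$ and, along each ray of $S$,
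\begin{equation}\label{eq:volterra}
|\mathcal K\xi|_t\le C\,\mathcal V\big[|\cdot|^\gamma\|\xi\|_r\big](|t|),\qquad
|t|^\gamma\|\mathcal N(U)-\mathcal N(U')\|_r\le C(M+M^2)|U-U'|_t ,
\end{equation}
where $M=\max(|U|_t,|U'|_t)$ and
\[
\mathcal V\chi(t)=\int_0^t\big(t^a(t-t')^{\alpha-a-1}+t^b(t-t')^{\alpha-b-1}\big)\,t'^{-\gamma}\chi(t')\,dt' .
\]
In terms of the Beta function $\mathrm B$, for $\lambda>\gamma-1$,
\begin{equation}\label{eq:beta}
\mathcal V[t^\lambda]\le2\,\mathrm B(\alpha-b,\,1-\gamma+\lambda)\;t^{\lambda+\alpha-\gamma}.
\end{equation}

\emph{The solution is a table operator.} For small $r$, the right side of
\eqref{eq:mild} is a contraction on the set of holomorphic maps
$U:S\to\mathcal T^2$ with $\sup_S|U|_t\le2C_1r$. Let $U$ be its fixed point. On
any admissible mesh, $U$ evaluates to a solution of the Duhamel formula. There
$\mathcal N(U)=O(t^{-\gamma})$ and $K(t,A)=O(t^{\alpha-1})$, so $u$ is continuous
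at $t=0$ and solves \eqref{eq:mesh}. Thus $G=u(1)$ and $\|G\|_r\le2C_1r\le1$.

\emph{Discretization in time.} On each interval $(2^{-i-1},2^{-i}]$ with
$0\le i<p$, use the discrete de la Vall\'ee Poussin mean in the Chebyshev angle,
with $4p$ equally spaced angles. Its kernel is twice one Fej\'er kernel minus
another. It reproduces polynomials of degree at most $p$ and has Lebesgue
constant at most $3$. On $(0,2^{-p}]$ use the zero approximation. This defines
an operator $\Pi\xi(t)=\sum_j\chi_j(t)\xi(t_j)$ with $O(p^2)$ nodes
$t_j\in[2^{-p},1]$, one of which is $1$, and with
$\sum_j|\chi_j(t)|t_j^{-\gamma}\le6t^{-\gamma}$.

The function $\xi=\mathcal N(U)$ is holomorphic on $S$ and is $O(|t|^{-\gamma})$.
Bernstein's approximation theorem gives
$\|\xi-\Pi\xi\|_r\le Ce^{-cp}t^{-\gamma}$ for $t>2^{-p}$. With
$\epsilon=(\alpha-\gamma)/2$, it follows that
$\|\xi-\Pi\xi\|_r\le Ce^{-cp}t^{-\gamma-\epsilon}$ on all of $(0,1]$. By
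\eqref{eq:volterra} and \eqref{eq:beta}, $|\mathcal K(\xi-\Pi\xi)|_t\le Ce^{-cp}$.

Starting from zero, iterate $p$ times the map on nodal values $U_i=(u_i,w_i)$
given by
\[
u_i\leftarrow E(t_i,A)u_0+\sum_jW_{ij}(A)\,\mathcal N(U_j),\qquad
W_{ij}(z)=\int_0^{t_i}K(t_i-t,z)\chi_j(t)\,dt ,
\]
where $w_i$ is $\beta B$ applied to the same expression. This is a table network
with $O(p^2)$ channels, one of which carries $u_0$. By \eqref{eq:ML} and
\eqref{eq:beta},
\begin{equation}\label{eq:rows}
\sum_j\big(t_i^a|W_{ij}|_\I+t_i^b|W_{ij}|_\II\big)t_j^{-\gamma}\le C .
\end{equation}
For small $r$ the map is therefore a contraction with constant $1/2$ on the ball
$\max_i|U_i|_{t_i}\le2C_1r$. The exact nodal values are fixed by it up to an
error $Ce^{-cp}$. So the output at $t_i=1$ is within $Ce^{-cp}$ of $G$. The
bound \eqref{eq:rows} involves only norms of individual tables, so the
majorants stay in the same ball. The majorant of the output is at most
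$2C_1r\le1$.

\emph{Rational tables.} By \eqref{eq:ML} with $\vartheta=1-\kappa$, each table
$\varphi\in\{E(t_i,\cdot),W_{ij}\}$ satisfies
$|\varphi(z)|\le C2^p(1+|z|)^{\kappa-1}$ on $\Omega'$. Represent it on $\Omega$
by Cauchy's formula on the contour $|\arg(\zeta+3)|=(\theta+\theta')/2$. For
$\zeta$ within distance $c(1+|\zeta|)$ of this contour and $z\in\Omega$, we have
$|\zeta-z|\ge c(1+|\zeta|+|z|)$. So $\zeta\mapsto\varphi(\zeta)/(\zeta-\cdot)$ is
holomorphic there, with both table norms at most $C2^p(1+|\zeta|)^{-1-\kappa}$.
Truncate the contour at $|\zeta|=2^{Cp}$, apply Gauss quadrature with $O(p)$
points on each of $O(p)$ dyadic panels, and round poles and weights to $O(p)$
bits. The result is a rational table within $4^{-p}$ of $\varphi$ in both norms.
This perturbs the iteration, and the sum \eqref{eq:rows}, by $O(p^22^{-p})$. All
conclusions persist for large $p$, and the network has at most $p^C$ bits. For
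bounded $p$ take $F=0$.
\end{proof}

\subsection{Proof of the end-to-end theorem}

\begin{proof}[Proof of Theorem~\ref{thm:total}]
Proposition~\ref{prop:emul}, with $p$ a large multiple of $N_0^3$, gives
$F\in\mathcal F_D$ with $\|F-G\|_r\le\delta$. This network fits.

\emph{(a)} A network that fits is within $3\delta$ of $G$ at every sample. If
$\mu\{\|F-G\|\le3\delta\}<1/2$, this happens with probability at most
$2^{-n_{\rm tr}}$. By a union bound over $\mathcal F_D$, with probability at
least $1-p_0$ no such network fits. For all other networks, apply
Theorem~\ref{thm:transfer} to $(F-G)/3$.

\emph{(b)} Fix the mesh and the data. The bounds \eqref{eq:volterra} hold on
this mesh, with the maximum norm in place of $\|\cdot\|_r$ and with constants
depending on $R$. Let $\mathcal Y$ be the space of continuous $U$ on $(0,1]$
with norm $\sup_t|U|_t$. The Beta function in \eqref{eq:beta} tends to $0$ as
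$\lambda\to\infty$. Hence $\|\mathcal V^k\|^{1/k}\to0$ on bounded functions.

For $\tau\in[0,1]$ let $U_\tau\in\mathcal Y$ correspond to the data
$(\tau u_0,\tau\beta)$. Since $\|u\|\le R$, we have
$t^\gamma\|\mathcal N(U_\tau)\|\le C_R(1+|U_\tau|_t)$. Iterating
\eqref{eq:volterra} gives $\|U_\tau\|_{\mathcal Y}\le C_R$. The same iteration
shows that the linearization $I-\mathcal K\mathcal N'(U_\tau)$ has an inverse of
norm at most $C_R$, and that \eqref{eq:mild} has at most one solution in
$\mathcal Y$ for each complex $\tau$. Equation \eqref{eq:mild} is polynomial in
$(\tau,U)$, with coefficients bounded by $C_R$. By the implicit function theorem
and uniqueness, $U_\tau$ extends holomorphically, with bound $C_R$, to a convex
complex neighborhood $\mathcal O$ of $[0,1]$ that depends on $R$ but not on the
mesh or the data. By uniqueness, its first component satisfies
$u_\tau(1)=G(\tau u_0,\tau\beta)$ for $\tau\in\mathcal O$ with $|\tau|R\le r$.

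Let $\Psi$ map the unit disc conformally onto $\mathcal O$, with $\Psi(0)=0$ and
$\Psi(x_1)=1$. Choose $x_0\in(0,1/2]$ such that $|\Psi(x)|R\le r/2$ for
$|x|\le x_0$. Write $u_{\Psi(x)}(1)=\sum_j\varphi_jx^j$, so that
$\|\varphi_j\|\le C_R$. Interpolate this function at the points
$x_0e^{2\pi il/q}$ by a polynomial of degree less than $q$. The coefficients of
the interpolant are $\varphi_j+\varphi_{j+q}x_0^q+\cdots$. Its value at $x_1$
therefore differs from $u(1)$ by at most $C_R(|x_1|^q+x_0^q)$. This value has
the form $\sum_lw_lG(\tau_lu_0,\tau_l\beta)$, with
$\tau_l=\Psi(x_0e^{2\pi il/q})$ and $\sum_l|w_l|\le x_0^{-q}$. By (a), replacing
$G$ by $F$ costs at most $3x_0^{-q}e^{-c\sqrt{N_0}}$. The choice
$q=\lceil c\sqrt{N_0}/(2\log(1/x_0))\rceil$ gives \eqref{eq:large}.

\emph{(c)} We verify the hypothesis of (b). For neighboring nodes,
$e^{-tL_h}(x,x')\ge h^{-2}te^{-2dt/h^2}$. The same lower bound holds for
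$1-(e^{-tL_h}1)(x)$ when $x$ is adjacent to the boundary. By \eqref{eq:bala},
the nearest-neighbor entries of $-L_h^s$, and the row sums of $L_h^s$ next to
the boundary, are at least $s(2d)^{s-1}h^{-2s}\ge h^{-2s}/(4d)$. This is also
true for $s=1$. As long as $\|u\|\le2R$, the entries of $\tau\beta uB$ have
modulus at most $R^2/h\le\nu_{\min}h^{-2s}/(4d)$. So the matrix
$\mathsf M(t)=A+\tau\beta u(t)B$ has nonpositive off-diagonal entries and
nonnegative row sums, and $\|\lambda-\mathsf M(t)\|\le\lambda$ for large
$\lambda$.

Write the equation as $\CD u+\lambda u=(\lambda-\mathsf M)u$. The kernel
$k(t)=\lambda t^{\alpha-1}E_{\alpha,\alpha}(-\lambda t^\alpha)$ is nonnegative,
and $\int_0^tk=1-E_\alpha(-\lambda t^\alpha)<1$. The Duhamel formula gives
\[
\|u(t)\|\le E_\alpha(-\lambda t^\alpha)\|\tau u_0\|+\int_0^tk(t-t')\|u(t')\|\,dt' .
\]
Evaluating this where $\|u\|$ is maximal shows that $\|u(t)\|\le R$. By
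continuation, the solution exists on $[0,1]$ with this bound.
\end{proof}

\subsection{Proof of the lower bounds}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
\emph{(a)} Let $Z'=CZ\log^2(1/\delta')$ and
\[
g(z)=\frac c{z+3}\exp\Big(-\sqrt{Z'/(z+2)}\Big),\qquad F=u\cdot g(A)u .
\]
The square root has positive real part on $\Omega$, so $|g|_\I\le1$ for small
$c$. If $\|A\|\le Z$, apply Cauchy's formula on the boundary of
$\Sigma\cap\{|\zeta|<2Z+2\}$. There the resolvent is $O(1/(1+|\zeta|))$, and the
square root has real part at least $c\sqrt{Z'/Z}$. Hence $\|g(A)\|\le\delta'$ if
the constant in $Z'$ is large. On a sufficiently fine standard grid containing
the center of the square, some $u=\frac r2\sin(k\pi x_1)\sin(\pi x_2)$ with $k$
odd is an eigenvector with eigenvalue $\lambda\in[Z',10Z']$. At the center,
$F=r^2g(\lambda)/4\ge c/Z'$.

\emph{(b)} Let $\mathsf S=(3+A)^{-1}$, and take the pointwise determinant
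\[
F_0=\det\big[\mathsf S^{i+j}u\big]_{0\le i,j\le n}.
\]
Then $\|F_0\|_r\le(n+1)!\,C^{n(n+1)}\le e^{Cn^2}$. On a mesh with at most $n$
nodes, a nonzero polynomial of degree at most $n$ annihilates $\mathsf S$. The
columns are then dependent, and $F_0=0$. On a fine standard grid containing the
center, take
\[
u=\frac r{2n+2}\sum_{k=0}^n(-1)^k\sin\big((2k+1)\pi x_1\big)\sin(\pi x_2).
\]
Let $s_k$ be the corresponding eigenvalues of $\mathsf S$. As $h\to0$ they tend
to $1/\big(3+\pi^2((2k+1)^2+1)\big)$, so their gaps are at least $c(n+1)^{-3}$
for small $h$. At the center, the Vandermonde formula gives
\[
F_0=\Big(\frac r{2n+2}\Big)^{n+1}\prod_{k<k'}(s_k-s_{k'})^2\ge\exp(-Cn^2\log2n).
\]
Take $F=F_0/\|F_0\|_r$.
\end{proof}

\end{document}
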